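# Distributed Learning with Users Who Cooperate Only on Average: A Sequential Audit Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated-game model of distributed learning due to Akbay and Zhang, each user reports either a stochastic gradient or zero-mean noise, and a fusion center rewards him through a zero-determinant (ZD) strategy. Such a strategy puts a price on how often users cooperate, but not on when. We ask whether cooperation on average is enough for learning. Suppose that a fraction $\alpha$ of all reports from $K$ users are genuine, at hidden times that the users choose adaptively. For smooth nonconvex objectives, we show that the optimal number of rounds for returning an $\varepsilon$-stationary point with failure probability $p$ is

$$\exp\left(\Theta\left(\frac{\log^2(1/\alpha)}{p}\right)\right)\cdot\frac{L\Delta\sigma^2}{K\varepsilon^4},$$

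when $\alpha$ and $\varepsilon$ are small and $\alpha^{1/3}\le p\le 1/2$. The second factor is the complexity with obedient users. Our algorithm works for every $\alpha>0$, with no error floor and with linear speedup in $K$. The lower bound shows that the price of hidden timing is superpolynomial in $1/\alpha$ and, in this range, exponential in $1/p$.

## 1 Introduction

Distributed training relies on gradients that a fusion center (FC) cannot compute or check by herself. Akbay and Zhang [1] model the resulting incentive problem as a repeated game. A cooperative user sends a privatized stochastic gradient, a defective user sends zero-mean noise, and the FC pays according to an adaptive version of the ZD strategies of Press and Dyson [16]. Their convergence theorem assumes that all users follow a known memory-one strategy whose nominal cooperation probability exceeds $1/2$ in every round.

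A ZD strategy, however, only enforces a relation between time averages. It does not stop a user from working early and defecting late, or from cooperating only at iterates where his gradient is of little use. This raises our question: *can the FC learn if she knows only that a fraction $\alpha$ of all reports will be genuine, and at what cost?*

**Challenges and Contributions.** Zero-mean noise does not bias the descent direction, so the problem may look harmless. The difficulty is that a small average report has two explanations: the gradient is small, or the users are defecting. The FC cannot settle this in a final validation phase, because all the cooperation may already have taken place. Nor can she directly compare two models, because the users may treat them differently.

We develop an algorithm that alternates stochastic gradient descent (SGD) with open-ended audits of single iterates. For every $\alpha>0$ it returns one model with the optimal dependence on $\varepsilon$ and $K$ (Theorem 1). A variant converges in mean square at the obedient rate, up to logarithmic factors (Theorem 2). The algorithm uses only the average report and needs no model of the users.

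Our main result is a lower bound for all algorithms (Theorem 3), which matches Theorem 1 up to a constant in the exponent. At constant confidence, average cooperation multiplies the complexity by $(1/\alpha)^{\Theta(\log(1/\alpha))}$. In contrast, a short list containing a good model costs only a polynomial factor. The superpolynomial cost therefore lies in choosing which model to return.

Related work is discussed in Appendix A. The proofs are in Appendices B and C.

## 2 Distributed Learning under Average Cooperation

The FC and $K$ users interact for $T$ rounds to minimize $F:\mathbb R^d\to\mathbb R$. The dimension is unrestricted, and all logarithms are natural.

**Assumption 1.** *The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Actions and Reports.** In round $t$ the FC broadcasts $\theta_t$. User $k$ chooses a hidden action $B_{k,t}\in\{0,1\}$ and, as in [1], reports

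$$Y_{k,t}=\begin{cases}X_{k,t}+N_{k,t},&B_{k,t}=1\ \text{(cooperative)},\\ \Upsilon_{k,t},&B_{k,t}=0\ \text{(defective)}.\end{cases}$$

Here $X_{k,t}$ is a stochastic gradient, $N_{k,t}$ is privacy noise and $\Upsilon_{k,t}$ is uninformative noise. Actions may depend on $F$, the algorithm, the past and $\theta_t$, but not on the FC's future random choices. Let $\mathcal F_t$ contain everything up to and including the actions of round $t$, but not its reports.

**Assumption 2.** *Given $\mathcal F_t$, the reports of round $t$ are independent, with*
$$\mathbb E[Y_{k,t}\mid\mathcal F_t]=B_{k,t}\nabla F(\theta_t),\qquad \mathbb E\big[\|Y_{k,t}-B_{k,t}\nabla F(\theta_t)\|^2\mid\mathcal F_t\big]\le\sigma^2.$$

Write $\bar Y_t=\frac1K\sum_kY_{k,t}$, $a_t=\frac1K\sum_kB_{k,t}$ and $v=\sigma^2/K$. Then $\bar Y_t$ has conditional mean $a_t\nabla F(\theta_t)$ and conditional variance at most $v$. The *mass* of a set of rounds is the sum of $a_t$ over that set.

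**What a ZD Strategy Controls.** Let $A_{k,t}\in\{0,1\}$ indicate a payment to user $k$. Stage payoffs in [1] are linear in the two actions. The ZD condition [1, Eq. (4)] therefore says that the FC pays with probability $c_0+c_1A_{k,t-1}+c_2B_{k,t}$ for some constants. Summing over $t$, as in Akin's lemma [2], gives

$$(1-c_1)\,\mathbb E\sum_{t=1}^TA_{k,t}=c_0T+c_2\,\mathbb E\sum_{t=1}^TB_{k,t}+c_1\mathbb E[A_{k,0}-A_{k,T}].$$

If $c_1<1$, the user's expected total payoff depends only on his expected number of cooperations, up to a term bounded in $T$. This holds even under perfect monitoring. We thus study learning under the sole hypothesis that the *quota event*

$$\mathcal Q_\alpha=\Big\{\sum_{t=1}^Ta_t\ge\alpha T\Big\}$$

occurs.

**Definition 1.** *A $T$-round algorithm with output $\hat\theta$ is $(\alpha,\varepsilon,p)$-reliable if*
$$\mathrm P\big(\mathcal Q_\alpha\cap\{\|\nabla F(\hat\theta)\|>\varepsilon\}\big)\le p$$
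*for all objectives, report laws and user strategies satisfying Assumptions 1 and 2. The least $T$ for which such an algorithm exists is $T^*(\alpha,\varepsilon,p)$.*

Algorithms may be randomized, may inspect individual reports, and know $\alpha,\varepsilon,p,L,\Delta,\sigma$. The benchmark is the complexity of SGD with obedient users [12],

$$T_0(\varepsilon)=\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{K\varepsilon^4}.$$

**Remark 1.** *Definition 1 is a worst-case requirement over timings. It does not assume equilibrium play, and it applies to any reward scheme that secures the quota.*

## 3 Stochastic Gradient Descent with Audits

Fix an integer $n$ and a tolerance $\rho>0$. Set

$$\tau=\lfloor T/n\rfloor,\qquad \eta=\min\Big\{\frac1L,\sqrt{\frac{\Delta}{Lv\tau}}\Big\},\qquad D=\frac{2L\Delta}{\tau}+3\sqrt{\frac{L\Delta v}{\tau}}.$$

Throughout this section we require

$$n\ge16/\alpha,\qquad T\ge32n/\alpha,\qquad \rho^2\ge16D/\alpha.\tag{1}$$

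**Algorithm 1: SGD with Audits (SGD-A)**

For $i=1,2,\dots$, until $T$ rounds have been used:

1. *Search.* Start from $\theta=0$ and run $\tau$ rounds of $\theta\leftarrow\theta-\eta\bar Y_t$.
2. *Select.* If the search is complete, draw the candidate $x_i$ uniformly from its $\tau$ broadcasts. Then choose a boundary $\psi_i(\cdot)$.
3. *Audit.* Broadcast $x_i$ repeatedly. Let $S_i(s)$ be the sum of $\bar Y_t$ over the first $s$ rounds of this audit. Reject $x_i$ and end the audit as soon as $\|S_i(s)\|>\psi_i(s)$.

Output the last candidate.

There are at most $T/\tau\le2n$ candidates. Write $G_i=\|\nabla F(x_i)\|$. An audit has no time limit, so a candidate that is never rejected becomes the output.

### 3.1 Candidate Generation

Users cannot spend much of their quota on searches without producing a good candidate.

**Lemma 1.** *For any rule that ends the audits, the following holds with probability at least $1-e^{-\alpha n/8}$. Either some candidate has $G_i\le\rho$, or the complete searches have total mass less than $\alpha T/4$.*

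**Remark 2.** *Omit the audits and take $\rho=\varepsilon\le\sqrt{L\Delta}$. By Lemma 1, $O(\alpha^{-3}\log(2/p)\,T_0(\varepsilon))$ rounds give a list of $O(\alpha^{-1}\log(2/p))$ points. Except with probability $p$, the list contains an $\varepsilon$-stationary point whenever the quota is met.*

### 3.2 Rejection Rules for the Fusion Center

The remaining danger is that users spend their quota on a candidate and then have it rejected. We first control the noise.

**Lemma 2.** *With probability at least $1-16n^2v/(\rho^2T)$, every interval $I$ of rounds satisfies*
$$\Big\|\sum_{t\in I}\big(\bar Y_t-a_t\nabla F(\theta_t)\big)\Big\|\le\rho\tau.$$

We use two boundaries. The first is linear with a random, heavy-tailed slope:

$$\psi_i(s)=\rho_i(s+\tau),\qquad \rho_i=\rho e^{wE_i},\tag{2}$$

where $w>0$ and each $E_i$ is a fresh standard exponential variable. The second is deterministic:

$$\psi_i(s)=10\rho\tau(1+s/\tau)^{8/\alpha}.\tag{3}$$

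**Lemma 3.** *Suppose the event of Lemma 2 holds. Let audit $i$ last $s_i$ rounds and have mass $\mu_i$.*

*(a) Under (2), the candidate is never rejected if $G_i\le\rho_i$. If $G_i>8\rho_i/\alpha$, then*
$$\mu_i\le\alpha(s_i+\tau)/4+2.\tag{4}$$

*(b) Under (3), the candidate is never rejected if $G_i\le\rho$. Every audit that ends in rejection satisfies (4).*

Part (a) leaves open the range $\rho_i<G_i\le8\rho_i/\alpha$. The heavy tail of $\rho_i$ makes this range much less likely than $G_i\le\rho_i$.

### 3.3 Convergence Results

**Theorem 1.** *Let $\alpha\in(0,1]$, $p\in(0,1/2]$ and $\varepsilon^2\le L\Delta$. Set*
$$n=\Big\lceil\frac8\alpha\log\frac4p\Big\rceil,\qquad w=\frac4p\log\frac8\alpha,\qquad R=w\log\frac{8n}p,\qquad\rho=\varepsilon e^{-R}.$$
*SGD-A with boundary (2) is $(\alpha,\varepsilon,p)$-reliable whenever $T\ge e^{5R}\,T_0(\varepsilon)$.*

Here $R=O\big(p^{-1}\log\frac2\alpha\log\frac2{\alpha p}\big)$. For very small failure probabilities, boundary (3) is preferable. It gives convergence in mean square.

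**Theorem 2.** *Suppose also that $\|\nabla F\|\le G_{\max}$. Let $n=\lceil(8/\alpha)\log T\rceil$ and $\rho^2=16D/\alpha$, and assume $T\ge\max\{8,32n/\alpha\}$. SGD-A with boundary (3) satisfies*
$$\mathbb E\big[\|\nabla F(\hat\theta)\|^2\mathbf 1_{\mathcal Q_\alpha}\big]\le\Big((3n)^{19/\alpha}+\frac{n^2G_{\max}^2}{L\Delta}\Big)\Big(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{KT}}\Big).$$

Neither theorem requires a cooperative majority in any round, or any user who always cooperates.

## 4 The Impact of Hidden Timing on Round Complexity

The factor $e^{5R}$ might seem to be an artifact of the heavy-tailed boundary. The next result shows that its exponent has the right order.

**Theorem 3.** *There are absolute constants $c,\alpha_0>0$ with the following property. Suppose*
$$\alpha\le\alpha_0,\qquad\alpha^{1/3}\le p\le\tfrac12,\qquad\sigma^2\ge\sqrt\alpha\,L\Delta,\qquad\varepsilon^2\le\alpha^{4/p}L\Delta.$$
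*Then, for every $K$, no algorithm is $(\alpha,\varepsilon,p)$-reliable with*
$$T\le\exp\Big(\frac{c\log^2(1/\alpha)}p\Big)\frac{L\Delta\sigma^2}{K\varepsilon^4}.$$
*This holds even if users never communicate, and the privacy noise and the defectors' reports have the same fixed law $\mathcal N(0,\nu^2\mathrm I)$.*

Combining Theorems 1 and 3 gives the complexity.

**Corollary 1.** *Under the hypotheses of Theorem 3, and for $K\le\sigma^2/\varepsilon^2$,*
$$T^*(\alpha,\varepsilon,p)=\exp\left(\Theta\left(\frac{\log^2(1/\alpha)}p\right)\right)\frac{L\Delta\sigma^2}{K\varepsilon^4},$$
*with absolute implied constants.*

The hard objective is an increasing reparametrization of a chain function. It keeps the gradient directions of the chain, but multiplies the gradients by a hidden factor that varies between level sets. Users cancel this factor by adjusting their cooperation probability. They raise the apparent gradient slowly wherever the FC lingers, and at some point they all defect for good. With probability greater than $p$, they have by then met their quota on a level set that the FC cannot identify.

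**Remark 3.** *The hard objectives satisfy $\|\nabla F\|^2\le L\Delta$. Take $p=\alpha^{1/3}$ in Theorem 3. For small $\alpha$ and all large $T$, every algorithm then has an instance with*
$$\mathbb E\big[\|\nabla F(\hat\theta)\|^2\mathbf 1_{\mathcal Q_\alpha}\big]\ge\exp(\alpha^{-1/3})\sqrt{L\Delta\sigma^2/(KT)}.$$

**Remark 4.** *The lower bound is in the standard model of unbiased stochastic gradients with bounded variance. We do not claim that its samples are gradients of smooth per-sample losses. It is asymptotic in $\alpha$, and our constants $c$ and $\alpha_0$ are very small.*

## 5 Future Directions

Cooperation on average suffices for distributed learning, but leaving its timing to the users is expensive. This gives a reason to design rewards that constrain timing as well as frequency.

Several questions remain. Our bounds do not match for $p<\alpha^{1/3}$, and we do not know whether the logarithmic factors in Theorem 2 are necessary. SGD-A needs a lower bound on $\alpha$. Finally, the hard objectives are nonconvex and high-dimensional, so the price may be smaller for convex objectives or in fixed dimension.

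## References

[1] Akbay, A. B., and Zhang, J. Distributed learning with strategic users: A repeated game approach. *AAAI* (2022). Equation numbers refer to the submitted manuscript.

[2] Akin, E. The iterated prisoner's dilemma: Good strategies and their dynamics. In *Ergodic Theory: Advances in Dynamical Systems*, De Gruyter (2016).

[3] Allen-Zhu, Z., Ebrahimian, F., Li, J., and Alistarh, D. Byzantine-resilient non-convex stochastic gradient descent. arXiv:2012.14368.

[4] Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program. 199* (2023).

[5] Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program. 184* (2020).

[6] Chakarov, D., Tsoy, N., Minchev, K., and Konstantinov, N. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980.

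[7] Chen, Z., and Wang, Y. Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees. arXiv:2603.27962.

[8] Diakonikolas, I., Karmalkar, S., Park, J., and Tzamos, C. First order stochastic optimization with oblivious noise. arXiv:2408.02090.

[9] Dorfman, R., Yehya, N., and Levy, K. Y. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML* (2024).

[10] Dwork, C., and Roth, A. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci. 9* (2014).

[11] Fraboni, Y., Vidal, R., and Lorenzi, M. Free-rider attacks on model aggregation in federated learning. arXiv:2006.11901.

[12] Ghadimi, S., and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim. 23* (2013).

[13] Hao, D., Rong, Z., and Zhou, T. Extortion under uncertainty: Zero-determinant strategies in noisy games. *Phys. Rev. E 91* (2015).

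[14] Jiang, W., Bai, H., and Li, Z. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.

[15] Miller, G. L., Peng, R., and Xu, S. C. Parallel graph decompositions using random shifts. *SPAA* (2013).

[16] Press, W. H., and Dyson, F. J. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *Proc. Natl. Acad. Sci. 109* (2012).

[17] Wang, S., and Ji, M. A unified analysis of federated learning with arbitrary client participation. *NeurIPS* (2022).

[18] Xie, C., Koyejo, O., and Gupta, I. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. arXiv:1805.10032.

[19] Zhang, C., and Li, T. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454v1.

## Appendix A. Related Work

**Incentives.** The report model and the use of ZD rewards come from [1], which is the closest work. ZD strategies under noisy monitoring are studied in [13]. Payments that discourage gradient manipulation are designed in [6, 7]. Fraboni et al. [11] analyze a fixed set of free-riders. Work on arbitrary participation [17] allows irregular timing, but the server sees who participates.

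**Corrupted gradients.** Byzantine workers may send more general messages than our defectors, but the guarantees need stronger restrictions elsewhere. The methods of [3, 9] require an honest majority and limit changes of identity. Zeno [18] tolerates a faulty majority by using function evaluations at the server. Jiang et al. [14] allow a total budget of adaptively timed corruptions, with an error bound that does not vanish when the corrupted fraction is constant. Diakonikolas et al. [8] allow additive noise, independent of the query, on most answers, and return a list. To our knowledge, the complexity of returning one stationary point under a hidden, adaptively timed quota has not been studied.

**Techniques.** Random iterates and repeated searches followed by validation are from [12]. That validation gives a complexity at most polynomial in $1/p$ for obedient users, which Theorem 3 rules out here uniformly in $\alpha$. Our random boundary resembles the sparse vector technique [10], and its analysis uses memorylessness as in the exponential shifts of [15]. Chain functions and the rare revelation of the next link come from [4, 5]. The gap between visiting and recognizing a stationary point also arises for comparison oracles [19], which cannot see increasing reparametrizations. The new ingredients here are the accounting of cooperation across audits, the chain localized by level sets, and the users' timing strategy.

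## Appendix B. Proofs for Section 3

**Proof of Lemma 1.** Since $\eta\le1/L$ and $a_t\in[0,1]$, smoothness gives

$$\mathbb E[F(\theta_t-\eta\bar Y_t)\mid\mathcal F_t]\le F(\theta_t)-\frac\eta2a_t\|\nabla F(\theta_t)\|^2+\frac{L\eta^2v}2.$$

Whether a search will be complete is known when it starts. Condition on the history at the start of complete search $i$. Summing over its rounds gives

$$\mathbb E\,\frac1\tau\sum_ta_t\|\nabla F(\theta_t)\|^2\le\frac{2\Delta}{\eta\tau}+L\eta v\le D.$$

Let $\bar a_i$ be the average of $a_t$ in this search. Let $U_i\in[0,1]$ be the average of $a_t\mathbf 1\{\|\nabla F(\theta_t)\|>\rho\}$. Then $\mathbb EU_i\le D/\rho^2\le\alpha/16$.

At least a fraction $\bar a_i-U_i$ of the broadcasts have gradient norm at most $\rho$. The candidate is drawn after the search, so

$$\mathbb E\big[\mathbf 1\{G_i>\rho\}e^{\bar a_i}\big]\le\mathbb E\big[(1-\bar a_i+U_i)e^{\bar a_i}\big]\le\mathbb Ee^{U_i}\le1+2\mathbb EU_i\le e^{\alpha/8}.$$

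Hence the running product of $\mathbf 1\{G_i>\rho\}e^{\bar a_i-\alpha/8}$ over complete searches is a nonnegative supermartingale. If both alternatives of the lemma fail, its final value is at least

$$\exp\Big(\frac{\alpha T}{4\tau}-\frac{\alpha T}{8\tau}\Big)\ge e^{\alpha n/8}.$$

Markov's inequality completes the proof. ∎

**Proof of Lemma 2.** The vectors $\bar Y_t-a_t\nabla F(\theta_t)$ are martingale differences with second moment at most $v$. By Doob's inequality, some partial sum has norm above $\rho\tau/2$ with probability at most $4vT/(\rho\tau)^2\le16n^2v/(\rho^2T)$. Every interval sum is a difference of two partial sums. ∎

**Proof of Lemma 3.** Let $\mu(s)$ be the mass of the first $s$ rounds of the audit. Lemma 2 gives

$$\big|\|S_i(s)\|-G_i\mu(s)\big|\le\rho\tau.\tag{5}$$

Both non-rejection claims follow from (5) and $\mu(s)\le s$.

(a) We may assume $s_i\ge1$. There was no rejection in the first $s_i-1$ rounds, so

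$$G_i(\mu_i-1)\le\rho_i(s_i+\tau)+\rho\tau\le2\rho_i(s_i+\tau).$$

This implies (4) when $G_i>8\rho_i/\alpha$.

(b) Let $j=\lceil\alpha(s_i+\tau)/8\rceil$. It suffices to show $\mu_i\le2j$, which is immediate if $j\ge s_i$. Otherwise, (5) and $\psi_i\ge10\rho\tau$ give

$$G_i\mu_i>0.9\,\psi_i(s_i),\qquad G_i\mu(s_i-j)\le1.1\,\psi_i(s_i-j)\le\frac{1.1}e\psi_i(s_i).$$

The last step uses $(1-\alpha/8)^{8/\alpha}\le1/e$. Thus $\mu(s_i-j)\le\mu_i/2$. The last $j$ rounds have mass at most $j$, so $\mu_i\le2j$. ∎

Both theorems use the same count. Suppose the event of Lemma 1 holds and every $G_i$ exceeds $\rho$. We have $\sum_i(s_i+\tau)\le T$, and an incomplete search has mass at most $\tau$. By (1), the searches and all audits satisfying (4) have total mass at most

$$\frac{\alpha T}4+\tau+\frac{\alpha T}4+4n\le\frac{11}{16}\alpha T.\tag{6}$$

**Proof of Theorem 1.** We have $n\ge16/\alpha$ and $e^R\ge(8n/p)^3\ge72n^3/p$. Therefore

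$$T\ge\frac{72n^3}p\Big(\frac{L\Delta}{\rho^2}+\frac{L\Delta v}{\rho^4}\Big).$$

Together with $\rho^2\le L\Delta$ and $\tau\ge T/(2n)$, this implies (1). It also shows that the event of Lemma 2 fails with probability at most $p/4$. The same bound holds for Lemma 1 by the choice of $n$. Moreover, some $\rho_i$ exceeds $\varepsilon$ with probability at most $2ne^{-R/w}=p/4$.

Call audit $i$ *close* if $\rho_i\ge\alpha G_i/8$. Condition on everything before $E_i$ is drawn. By memorylessness,

$$\mathrm P(\rho_i<G_i\mid\text{audit }i\text{ is close})\le1-e^{-\log(8/\alpha)/w}\le p/4.$$

Sum over the possible indices of the first close audit. The probability that this audit exists and has $\rho_i<G_i$ is at most $p/4$.

Exclude these four events and suppose that $\mathcal Q_\alpha$ holds. If no audit were close, every $G_i$ would exceed $\rho$ and every audit would satisfy (4). Then (6) would contradict the quota. So a first close audit exists, and it has $G_i\le\rho_i\le\varepsilon$. Its candidate is never rejected and is the output. ∎

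**Proof of Theorem 2.** Condition (1) holds. Put $r_T=L\Delta/T+\sqrt{L\Delta v/T}$. Then

$$48\sqrt{L\Delta v/T}\le\rho^2\le5n^2r_T.$$

The events of Lemmas 1 and 2 fail with total probability at most $1/T+16n^2v/(\rho^2T)\le n^2r_T/(L\Delta)$. This contributes the term containing $G_{\max}$.

Suppose both events and $\mathcal Q_\alpha$ hold. If some $G_i\le\rho$, that candidate is the output. Otherwise, Lemma 3(b) and (6) show that the last audit is unrejected and has mass at least $\alpha T/4$. By (5) and $\tau\le\alpha T/16$,

$$\|\nabla F(\hat\theta)\|\le\frac4{\alpha T}\cdot11\rho\tau(1+2n)^{8/\alpha}\le3\rho(3n)^{8/\alpha}.$$

In both cases $\|\nabla F(\hat\theta)\|^2\le45n^2(3n)^{16/\alpha}r_T\le(3n)^{19/\alpha}r_T$. ∎

## Appendix C. Proof of Theorem 3

The notation introduced here is local to this appendix. The symbols $C,C_1,C_2$ denote absolute constants, and $C$ may change between occurrences. We take $\alpha$ sufficiently small, uniformly over $p\in[\alpha^{1/3},1/2]$. Set

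$$m=\lceil\alpha^{-0.9}\rceil,\qquad\lambda=\frac{\log(1/\alpha)}{20},\qquad\beta=\frac{160p}\lambda\le0.01,\qquad W=\frac\lambda\beta=\frac{\log^2(1/\alpha)}{64000\,p}.$$

Fix an algorithm with

$$T\le e^{W/2}\frac{L\Delta\sigma^2}{K\varepsilon^4}.\tag{7}$$

We construct a random instance on which it meets the failure event of Definition 1 with probability greater than $p$.

### C.1 A Chain Localized by Level Sets

Let $b\ge m$ be an integer, chosen in C.2. Put $N=mb$ and $M=\lceil20(T+1)N/p\rceil$. Divide the links $1,\dots,N$ into consecutive blocks $I_1,\dots,I_m$ of length $b$, and let $k(j)$ be the block of link $j$.

Write $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^M$. Draw independent *secrets* $s_j$ uniformly from $\{4\mathbf e_1,\dots,4\mathbf e_M\}$. Fix a nonincreasing $C^2$ function $\chi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define

$$r_j=\sqrt{1+\|x_j-s_j\|^2}-1,\qquad P_j=\sqrt{1+(\|x_j\|-4)_+^2}-1,\qquad J=\sum_jP_j,$$

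$$w_0=1,\qquad w_j=\chi(r_j),\qquad d_j=r_j-P_j-8\in[-8,0],\qquad D_k=\sum_{j\in I_k}w_{j-1}d_j\in[-8b,0],$$

$$Q_k=J+\sum_{l<k}(D_l+8b),\qquad\Gamma_k=\chi\Big(\frac{mQ_k}b-(m-k)\Big).$$

Finally, let

$$\phi_j=\Gamma_{k(j)}w_{j-1}d_j,\qquad f^j=J+\sum_{i<j}\phi_i,\qquad f=f^{N+1}=J+\sum_k\Gamma_kD_k,$$

and $\phi_{N+1}=0$. The functions $f^j$ and $\Gamma_{k(j)}$ involve only $s_1,\dots,s_{j-1}$.

Define the *frontier*, *height* and *cell* of $x$ by

$$\iota(x)=1+\max\{j:r_j(x)<2\},\qquad u(x)=-\frac{f(x)}{8b},\qquad z(x)=\max\Big\{0,\Big\lceil-\frac{f^{\iota(x)}(x)}{8b}\Big\rceil\Big\},$$

where $\max\emptyset=0$. Thus $z(x)\in\{0,\dots,m\}$.

**Lemma 4.**

*(a) We have $f(0)\le0$, $f\ge-8N$, $\|\nabla f^j\|^2\le Cm^5b$ and $\|\nabla\phi_j\|\le Cm$. The gradient of $f$ is $Cm^4$-Lipschitz.*

*(b) If $r_N(x)\ge2$, then $\|\nabla f(x)\|>1/3$.*

*(c) With $j=\iota(x)$, we have $\nabla f(x)=\nabla f^j(x)+\nabla\phi_j(x)$ and $|u(x)_+-z(x)|\le2$.*

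*(d) Let $j\in I_k$. If $\Gamma_k(x)=0$, then $\nabla\phi_j(x)=0$. If $\Gamma_k(x)>0$, then $\lceil-f^j(x)/(8b)\rceil\in\{k-1,k\}$.*

*Proof.* (a) The value bounds follow from the ranges above. Each $P_j$ and each $w_{j-1}d_j$ has a bounded Lipschitz gradient and involves at most two adjacent links. Hence $J$, $Q_k$, $D_k$ and the partial sums of $D_k$ have $C$-Lipschitz gradients of norm at most $C\sqrt N$.

It follows that $\|\nabla\Gamma_k\|\le Cm\sqrt N/b\le Cm$ and that $\nabla\Gamma_k$ is $Cm^3/b$-Lipschitz. This bounds $\nabla\phi_j$. By the product rule, $\nabla(\Gamma_kD_k)$ has norm at most $Cm\sqrt N$ and is $Cm^3$-Lipschitz. The same holds with a partial sum in place of $D_k$. Summing over blocks proves (a).

(b) Regard $f$ as a function of $J,D_1,\dots,D_m$, with partial derivatives $c_0,c_1,\dots,c_m$. Put

$$\kappa_l=\frac mb\,\chi'\Big(\frac{mQ_l}b-(m-l)\Big)D_l\ge0.$$

Then $c_0=1+\sum_l\kappa_l$ and $c_k=\Gamma_k+\sum_{l>k}\kappa_l$. So $c_0\ge1$ and $\Gamma_k\le c_k\le c_0$. For $j\in I_k$,

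$$\nabla_{x_j}f=(c_0-c_kw_{j-1})\nabla P_j+\big(c_kw_{j-1}+c_{k(j+1)}\chi'(r_j)d_{j+1}\big)\nabla r_j,$$

where the term with $d_{j+1}$ is absent for $j=N$. Both coefficients are nonnegative, and their sum is at least $1$. The second is at least $1$ if the link is *active*, meaning $\Gamma_kw_{j-1}=1$.

Since $\|s_j\|=4$, we have $\langle\nabla P_j,\nabla r_j\rangle\ge0$. Also

$$\|\nabla r_j\|^2=1-(1+r_j)^{-2}\ge\tfrac34\min\{r_j,1\}.$$

The same formula holds for $P_j$, and $P_j\le r_j$. Therefore $\|\nabla_{x_j}f\|^2\ge\frac38\min\{P_j,1\}$ for every link, and $\|\nabla_{x_j}f\|^2\ge\frac34\min\{r_j,1\}$ for every active link.

Suppose $\|\nabla f\|\le1/3$. The first bound gives $J\le1/2$. If all links before $j$ are active, the second gives $\sum_{i<j}r_i\le1/2$. Then $w_{j-1}=1$ and

$$Q_{k(j)}\le J+\sum_{i<j}r_i\le1\le b/m,$$

so link $j$ is active. By induction every link is active, and $r_N\le1/2$.

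(c) For $i>j$, both $w_{i-1}$ and its gradient vanish at $x$. So do $\phi_i$ and its gradient. This gives the decomposition and $|f(x)-f^j(x)|\le8$, which implies the bound on the cell.

(d) If $\Gamma_k(x)=0$, then $x$ minimizes $\Gamma_k$, so $\nabla\Gamma_k(x)=0$ and $\nabla\phi_j(x)=0$. If $\Gamma_k(x)>0$, then $mQ_k/b<m-k+2$. Thus $0\le Q_k\le2b$. Since $Q_l\le Q_k$, we also have $\Gamma_l=1$ for all $l<k$. Consequently

$$f^j(x)\in Q_k-8b(k-1)+[-8b,0],$$

and $-f^j(x)/(8b)\in[k-5/4,k]$. ∎

### C.2 The Objective and the Reports

Let $H:\mathbb R\to\mathbb R$ be 1-Lipschitz. Define

$$h(u)=\exp\big(\max\{-W,\min\{0,H(u_+)\}\}\big),\qquad\bar F(x)=-8b\int_0^{u(x)}h(u')\,du'.$$

The function $h$ is 1-Lipschitz with values in $[e^{-W},1]$, and $\nabla\bar F=h(u)\nabla f$. By Lemma 4(a), $\nabla\bar F$ is $C_1m^5$-Lipschitz and $\bar F(0)-\inf\bar F\le8N$. Set

$$g=3\varepsilon e^{1/\beta+2},\qquad\delta=\frac{C_1m^5g}L,\qquad b=\Big\lfloor\frac{L\Delta}{8C_1m^6g^2}\Big\rfloor,\qquad F(\theta)=g\delta\,\bar F(\theta/\delta).$$

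We have $e^{2/\beta}=\alpha^{-1/(1600p)}$, $m^7\le C\alpha^{-6.3}$ and $\varepsilon^2\le\alpha^{7+1/(2p)}L\Delta$. Hence $b\ge m$, as required. Assumption 1 holds. With $x=\theta/\delta$,

$$\nabla F(\theta)=g\,h(u(x))\nabla f(x),\qquad\|\nabla F\|^2\le Cg^2m^5b\le CL\Delta/m\le L\Delta.\tag{8}$$

Put $\pi=C_2m^2g^2/\sigma^2$. A stochastic gradient at $\theta$ is

$$X=g\zeta\Big(\nabla f^j(x)+\frac\omega\pi\nabla\phi_j(x)\Big),\qquad j=\iota(x),\tag{9}$$

where $\zeta\sim\mathrm{Bernoulli}(h(u(x)))$ and $\omega\sim\mathrm{Bernoulli}(\pi)$ are independent. The hypothesis $\sigma^2\ge\sqrt\alpha L\Delta$ gives $g^2m^5b\le C\alpha^{0.4}\sigma^2$, so $\pi\le1$.

By Lemma 4(c), $X$ is unbiased. For a large enough constant $C_2$,

$$\mathbb E\|X\|^2\le Cg^2(m^5b+m^2/\pi)\le\sigma^2/2.$$

Let the privacy noise and the defectors' reports be $\mathcal N(0,\nu^2\mathrm I)$ with $NM\nu^2=\sigma^2/2$. Then Assumption 2 holds.

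### C.3 The Hidden Scale and the Users' Strategy

Let $c_*=\tanh(\beta/2)/20$, so that $c_*\sum_{i\in\mathbb Z}e^{-\beta|i|}=1/20$. Independently of the secrets, draw i.i.d. variables $(\gamma_i)_{i\in\mathbb Z}$ with $\mathrm P(\gamma_i>y)=\exp(-c_*e^{\beta y})$. Set

$$H(u)=\min_{i\in\mathbb Z}\,(\gamma_i+|u-i|).$$

By Borel–Cantelli the minimum is almost surely attained, and $H$ is 1-Lipschitz.

A *profile* $\ell$ assigns a value in $[-\infty,\infty)$ to each cell. Independence gives

$$\mathrm P\big(H(z)>\ell_z\text{ for all }z\big)=e^{-\Lambda(\ell)},\qquad\Lambda(\ell)=c_*\sum_{i\in\mathbb Z}\max_ze^{\beta(\ell_z-|z-i|)}.\tag{10}$$

The functional $\Lambda$ is monotone, and it is subadditive under pointwise maxima. A profile with a single finite value $y$ has $\Lambda=e^{\beta y}/20$. Also $\Lambda(\ell)\ge c_*\sum_ze^{\beta\ell_z}$.

Assume $T\ge N$; the other case is treated at the end. Let $\tau_0=\lfloor T/(4(m+1))\rfloor\ge T/(10m)$. Write $x^t=\theta_t/\delta$, $z_t=z(x^t)$ and $h_t=h(u(x^t))$. We index the output by $t=T+1$.

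Let $j_{t,z}$ be the number of visits to cell $z$ before round $t$, divided by $\tau_0$ and rounded down. Define

$$\ell^t_z=\begin{cases}-W+j_{t,z},&j_{t,z}\ge1,\\-\infty,&j_{t,z}=0,\end{cases}\qquad y_t=\begin{cases}e^{-W+j_{t,z_t}},&\Lambda(\ell^t)<1/20,\\0,&\text{otherwise.}\end{cases}$$

The inequality $\Lambda(\ell^t)<1/20$ forces $\ell^t_z<0$ for all $z$, so $y_t\le1$. **In round $t$, each user independently cooperates with probability $\min\{1,y_t/h_t\}$.** This rule uses only the instance and the broadcasts.

**Lemma 5.** *Fix the secrets and any sequence $x^1,\dots,x^{T+1}$. With probability at least $1.4p$ over $H$,*
$$y_t\le h_t\ \text{ for all }t\le T,\qquad\sum_{t=1}^T\frac{y_t}{h_t}\ge2\alpha T,\qquad h_{T+1}\ge e^{-1/\beta-2}.\tag{11}$$

*Proof.* We first show that $\Lambda(\ell^{T+1})\ge1/20$. Otherwise every $j_{T+1,z}$ is less than $W$, while

$$\sum_zj_{T+1,z}\ge T/\tau_0-(m+1)\ge3m.$$

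At least $3m/W$ cells would then have finite values. Since $c_*\ge\beta/60$ and $p\ge\alpha^{1/3}$, we would get

$$20\Lambda(\ell^{T+1})\ge\frac{m\beta e^{-\beta W}}W=\frac{m\beta^2e^{-\lambda}}\lambda\ge\frac{\alpha^{-0.18}}{\lambda^3}\ge1,$$

a contradiction.

Let $t^*$ be the first index with $\Lambda(\ell^{t^*})\ge1/20$, and write $\ell^*=\ell^{t^*}$. Only one cell changed in the last step, and its new value is less than $1$. Hence

$$1/20\le\Lambda(\ell^*)\le(1+e^\beta)/20.$$

Let $\mathcal E$ be the event that all of the following hold:

1. $H(z)>\ell^*_z+2$ for every cell $z$.
2. $H(z)\le\ell^*_z+2+\lambda$ for some cell $z$.
3. $H(z_{T+1})>-1/\beta$.

Let $\ell'$ have the single finite value $-1/\beta$ at $z_{T+1}$. By (10), $\mathrm P(\mathcal E)=e^{-\Lambda_1}-e^{-\Lambda_2}$, where

$$\Lambda_1=\Lambda\big((\ell^*+2)\vee\ell'\big),\qquad\Lambda_2=\Lambda\big((\ell^*+2+\lambda)\vee\ell'\big).$$

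Subadditivity gives $\Lambda_1\le(e^{2\beta}(1+e^\beta)+e^{-1})/20\le0.14$. For $q\ge1$ and $a,a'\ge0$,

$$\max\{qa,a'\}-\max\{a,a'\}\ge(q-1)(a-a').$$

Applying this to each term of (10) yields

$$\Lambda_2-\Lambda_1\ge(e^{\beta\lambda}-1)\frac{1-e^{-1}}{20}\ge\frac{\beta\lambda}{40}=4p.$$

Thus $\mathrm P(\mathcal E)\ge e^{-0.14}(1-e^{-4p})\ge1.4p$ for $p\le1/2$.

It remains to deduce (11) on $\mathcal E$. By Lemma 4(c), $|H(u(x^t)_+)-H(z_t)|\le2$.

The inequality $y_t\le h_t$ is immediate if $y_t\in\{0,e^{-W}\}$. Otherwise $\log y_t\le\min\{0,\ell^*_{z_t}\}$, and it follows from condition 1.

The cell $z$ in condition 2 has $\ell^*_z>-W$. Before $t^*$, it received $\tau_0$ visits with $y_t=e^{\ell^*_z-1}$. During these visits $h_t\le e^{\ell^*_z+\lambda+4}$. Therefore

$$\sum_t\frac{y_t}{h_t}\ge\tau_0e^{-\lambda-5}\ge\frac{\alpha^{0.95}T}{20e^5}\ge2\alpha T.$$

Condition 3 gives the last inequality in (11). ∎

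### C.4 The Reference Process

If $y_t\le h_t$, the product of a user's action and his variable $\zeta$ is $\mathrm{Bernoulli}(y_t)$. Define the *reference process* by running the algorithm on independent reports of the form (9), with $\zeta\sim\mathrm{Bernoulli}(y_t)$, plus $\mathcal N(0,\nu^2\mathrm I)$ noise.

This process is independent of $H$. It can be coupled with the real process so that the two agree until the first round with $y_t>h_t$.

**Lemma 6.** *In the reference process, $r_N(x^{T+1})\ge2$ with probability at least $1-p/10$.*

*Proof.* Define an auxiliary process with a count $R_t$ of revealed secrets, starting at $R_1=0$. In both the reports and the cells, it replaces $\iota(x^t)$ by

$$\iota_t=1+\max\{j\le R_t:r_j(x^t)<2\}.$$

The count increases by one exactly when $\iota_t=R_t+1\le N$, $\Gamma_{k(\iota_t)}(x^t)>0$, and some user has $\zeta\omega=1$.

The cell and the decision to reveal depend only on secrets already revealed. By Lemma 4(d), the reports involve a new secret only when it is revealed. So, given the history, the unrevealed secrets remain independent and uniform.

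For the $M$ possible values of $s_j$, the sets $\{x_j:r_j<2\}$ are disjoint. Indeed, they are open balls of radius $\sqrt8$ whose centers are $2\sqrt8$ apart. Hence the probability that $r_j(x^t)<2$ for some $t\le T+1$ and $j>R_t$ is at most $(T+1)N/M\le p/20$. Outside this event, the auxiliary and reference processes coincide, and $r_N(x^{T+1})<2$ requires $R_{T+1}=N$.

Call round $t$ *slow* if $y_t\le e^{40-W}$. A cell visited in a round that is not slow has received at least $40\tau_0\ge4T/m$ visits. There are at most $m/4$ such cells. By Lemma 4(d), secrets of block $k$ can be revealed only in cells $k-1$ and $k$. Thus $R_{T+1}=N$ requires at least $N/2$ revelations in slow rounds.

The expected number of such revelations is at most $TK\pi e^{40-W}$. Also $N/\pi\ge L\Delta\sigma^2/(Cm^7g^4)$. Markov's inequality and (7) give

$$\mathrm P(R_{T+1}=N)\le\frac{2TK\pi e^{40-W}}N\le Cm^7e^{4/\beta-W/2}\le p/20.$$

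The last step holds for small $\alpha$, because $4/\beta=4W/\lambda$ and $W\ge\log^2(1/\alpha)/32000$. ∎

### C.5 Completing the Proof

Condition on the secrets and the reference process, and apply Lemma 5. Together with Lemma 6, it shows that (11) and $r_N(x^{T+1})\ge2$ both hold with probability at least $1.3p$. On this event the real and reference processes coincide. By (8) and Lemma 4(b),

$$\|\nabla F(\hat\theta)\|>\tfrac13\,ge^{-1/\beta-2}=\varepsilon.$$

Moreover, the cooperation probabilities $a_t^\circ=\min\{1,y_t/h_t\}$ sum to at least $2\alpha T$.

In the real process, $\exp\big(K\sum_{s\le t}(a_s^\circ/2-a_s\log2)\big)$ is a supermartingale, because $1-a/2\le e^{-a/2}$. Since $T\ge N\ge m^2$,

$$\mathrm P\Big(\sum_ta_t^\circ\ge2\alpha T\ \text{ and }\ \mathcal Q_\alpha\text{ fails}\Big)\le e^{-0.3\alpha KT}\le p/10.$$

Hence, with probability at least $1.2p$, the quota is met and $\|\nabla F(\hat\theta)\|>\varepsilon$. Some fixed choice of the secrets and $H$ has at least this failure probability.

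Finally, suppose $T<N$. Take $H\equiv0$ and $y_t\equiv1$, so that every user always cooperates. The auxiliary process of Lemma 6 reveals at most one secret per round. Thus $r_N(x^{T+1})\ge2$, and so $\|\nabla F(\hat\theta)\|>\varepsilon$, with probability at least $1-p/20>p$.

In both cases the algorithm is not reliable. This proves Theorem 3 with $c=1/128000$. ∎
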